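\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\X}{\bm{X}}
\newcommand{\M}{\bm{M}}
\newcommand{\I}{\bm{I}}
\newcommand{\V}{\bm{V}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hby}{\widehat{\bm{y}}}
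\newcommand{\cE}{\mathcal{E}}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{When Is Retraining Optimal Among All Learning Rules?\\ A Sharp Answer for Gaussian Mixtures with Noisy Labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A classifier trained on noisy labels can be improved by retraining it on a combination of those labels and its own predictions. For two classes, Javanmard, Das, Epasto and Mirrokni found the best combination within a family of approximate message passing (AMP) procedures. We compare retraining with \emph{all} learning rules, for any number $K$ of Gaussian classes whose means form a regular simplex with squared side length $2\lambda$. We prove that retraining attains the Bayes error at every sample ratio and every level of label noise if and only if $(K-4)\lambda\le 2K$. In particular, it is always optimal for up to four classes. The main step is a sharp differential inequality for estimating a vertex of a simplex in Gaussian noise, valid under arbitrary side information. As a consequence, we prove the prediction of Lesieur et al.\ that unlabeled data carry usable information below the spectral threshold exactly when $K>4+2\sqrt{n/d}$, for $n$ samples in dimension $d$.
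\end{abstract}

\section{Introduction}

When training labels are unreliable, a fitted model may predict them more accurately than the annotator supplied them. \textbf{Retraining} exploits this by feeding the predictions back into training \cite{das}. Javanmard, Das, Epasto and Mirrokni \cite{jdem} cast repeated retraining as an Approximate Message Passing (AMP) iteration. For a mixture of two Gaussians, their Theorem~3.2 identifies the \emph{aggregator} of predictions and given labels that minimizes the error of the next iterate. This compares retraining only with other iterations of the same form, and the multi-class case is left open there. We ask the following question:
\begin{center}
``\textit{Can any learning rule, with unlimited computation, do better than retraining?}''
\end{center}

We consider $n$ samples in dimension $d$, with $d/n\to\alpha$. There are $K$ Gaussian classes with identity covariance, and the squared distance between any two means is $2\lambda$. For $K=2$, the class probabilities and the label noise may be asymmetric. For $K\ge3$, the classes are treated symmetrically. Our \textbf{main contributions} are as follows.

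\medskip\noindent\textbf{(a)} If $(K-4)\lambda\le2K$, retraining with the posterior mean as aggregator converges to the \textit{smallest error attainable by any learning rule}. Its soft predictions converge to the exact posterior class probabilities. If $(K-4)\lambda>2K$, there are sample ratios and noise levels at which it is strictly suboptimal (Theorem~\ref{thm:main}).

\medskip\noindent\textbf{(b)} We prove a \textit{sharp inequality for the simplex in Gaussian noise}, for every $K$ and every form of side information (Theorem~\ref{thm:ineq}). It implies that state evolution has a single fixed point when $(K-4)\lambda\le2K$. The proof needs no computer assistance.

\medskip\noindent\textbf{(c)} Letting the labels become uninformative, we show that weak recovery below the spectral threshold is possible \textit{if and only if} $K>4+2/\sqrt\alpha$ (Corollary~\ref{cor:cluster}). This boundary was predicted in \cite{lesieur}.

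\section{Related Work}

\noindent(\textit{i}) \textbf{Optimality within a class of procedures.} Besides \cite{jdem}, optimally tuned self-distillation is studied in \cite{takanami}, and \cite{lecoiu} establish its optimality among spectral shrinkage estimators. In low-rank estimation, Bayes AMP is optimal among first-order methods \cite{cmw}; see \cite{fu} for the comparison with low-degree polynomials. The iteration that we use is the Bayes AMP of \cite{lesieur} with a label-dependent prior. Its state evolution is a standard consequence of \cite{jm,gb}, and we claim no novelty for either.

\medskip\noindent(\textit{ii}) \textbf{Bayes error in Gaussian mixtures.} Lelarge and Miolane \cite{lm} compute the Bayes error for two balanced classes with missing labels, and note that their method extends to noisy labels. L\'eger and Couillet \cite{lc} give the corresponding equations for uncertain binary labels. For $K$ classes without labels, Miolane \cite{miolane} expresses the mutual information as a variational problem over matrices, and Banks et al.\ \cite{banks} bound the recovery threshold. Lesieur et al.\ \cite{lesieur} obtain the boundary in (c) from an expansion at the uninformative fixed point, and check numerically that other fixed points do not move it. Theorem~\ref{thm:ineq} supplies a proof of this global step. We use the formula of \cite{miolane} only to show that a gap exists beyond the boundary.

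\medskip\noindent(\textit{iii}) \textbf{Uniqueness of fixed points.} Yu and Polyanskiy \cite{yp} prove uniqueness for binary belief propagation with side information, including its Gaussian limit. The binary case of (a) is therefore close to a combination of \cite{lm} and \cite{yp}, although our proof is different. The main new content concerns $K\ge3$. For the Potts model on trees, Gu and Polyanskiy \cite{gp} prove uniqueness when the signal is strong enough. The reconstruction threshold for three and four states is determined at large degree in \cite{sly,mss}, and for the ferromagnetic four-state model at all degrees in the computer-assisted preprint \cite{oai}. These threshold results exclude informative fixed points below the threshold when there is no side information. Here we need uniqueness on both sides of the threshold, with side information. To pass from uniqueness to optimality, we adapt the integration arguments of \cite{dam,acgp}.

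\subsection*{Notation:}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\pto$ for convergence in probability, and $t_+=\max(t,0)$. Entropy $H$ and mutual information $I$ are in nats, and $\mmse(A\mid B)=\E\|A-\E[A\mid B]\|^2$. Throughout, $K\ge2$ is fixed and
\[
r=K-1,\qquad \kappa=\frac{(K-4)_+}{2K}.
\]
Thus the condition $(K-4)\lambda\le2K$ reads $\kappa\lambda\le1$.

\section{Multi-Class Gaussian Mixture Model}

\textbf{Data model.} Fix $\bv_1,\dots,\bv_K\in\reals^r$ with $\langle\bv_j,\bv_k\rangle=\mathbf 1\{j=k\}-1/K$. These are the vertices of a regular simplex, with $\sum_k\bv_k=\bm0$ and $\sum_k\bv_k\bv_k^\sT=\I$. Given $\M\in\reals^{d\times r}$, the samples are i.i.d.\ with
\[
\prob(y=k)=\pi_k,\qquad \x=\M\bv_y+\bm z,\qquad \bm z\sim\normal(\bm0,\I_d).
\]
The learner sees $\X=[\x_1|\cdots|\x_n]^\sT$ and the given labels $\hby=(\hy_i)_{i\le n}$. Each $\hy_i$ is produced from $y_i$ by a fixed channel with finitely many outputs, independently of everything else. Put $\rho_k(\hy)=\prob(y=k\mid\hy)$. The main example is \emph{uniform flipping}: $\pi$ is uniform, and with probability $p\in(0,1-1/K)$ the label is replaced by a uniformly chosen wrong class.

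\begin{assumption}\label{ass}
The following conditions hold:
\begin{itemize}
\item $n,d\to\infty$ with $d/n\to\alpha\in(0,\infty)$.
\item $\M$ is independent of the labels and the noise, and $\M^\sT\M\pto\lambda\I$ for some $\lambda>0$.
\item Either $K=2$, or the law of the vector $\rho(\hy)$ is invariant under permutations of the classes.
\item $\rho(\hy)$ is not almost surely uniform, and with positive probability all of its entries are positive.
\end{itemize}
\end{assumption}
\noindent This covers uniform flipping, labels missing at random, and the unbalanced binary model of \cite{jdem} with $p>0$. As in \cite{jdem}, the learner knows $\lambda$, $\pi$ and the label channel.

\medskip\noindent\textbf{Bayes error.} Let $P_n^*$ be the smallest probability of misclassifying a fresh sample $\x$, over all measurable functions of $(\X,\hby,\x)$, when $\M$ has i.i.d.\ $\normal(0,\lambda/d)$ entries. We call this law of $\M$ the \emph{Gaussian prior}.

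\subsection{Retraining Framework}

The aggregator combines a soft prediction $\bu\in\reals^r$ with a given label:
\[
g(\bu,\hy)=\frac{\sum_k\rho_k(\hy)e^{\langle\bv_k,\bu\rangle}\bv_k}{\sum_k\rho_k(\hy)e^{\langle\bv_k,\bu\rangle}}.
\]
Let $(Y,\hY)$ be distributed as $(y,\hy)$, and let $\bxi_s=s\bv_Y+\bm B_s$ for an independent standard Brownian motion $\bm B$ in $\reals^r$. Then $g(\bxi_s,\hY)=\E[\bv_Y\mid\bxi_s,\hY]$. Define the \emph{overlap} $q$ and the \emph{state evolution} $(s_t)$ by
\begin{equation}\label{eq:se}
q(s)=\E\|g(\bxi_s,\hY)\|^2,\qquad F(s)=\frac{\lambda^2q(s)}{\alpha r+\lambda q(s)},\qquad s_0=0,\quad s_{t+1}=F(s_t).
\end{equation}
Set $q_t=q(s_t)/r$, $\beta_t=\lambda/(\alpha+\lambda q_t)$ and $c_t=1/K-q_t$. Starting from $\bT^0=\bm0\in\reals^{d\times r}$ and $\bY^0=\bm0\in\reals^{n\times r}$, and applying $g$ to each row, we iterate
\begin{align}
\bT^{t+1}&=\beta_t\Big(\tfrac1n\X^\sT g(\bY^t,\hby)-c_t\bT^t\Big)&&\text{(model update),}\label{eq:amp1}\\
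\bY^{t+1}&=\X\bT^{t+1}-\alpha\beta_t\,g(\bY^t,\hby)&&\text{(soft prediction).}\label{eq:amp2}
\end{align}
Each round takes $O(ndK)$ operations. A model $\bT$ assigns to $\x$ the class probabilities $\omega(\bT^\sT\x)$, where $\omega_k(\bu)\propto\pi_ke^{\langle\bv_k,\bu\rangle}$, and predicts the most probable class. We write $P_e(\bT)$ for its test error given $\M$.

For $K=2$, the substitutions $\lambda=2\gamma^2$ and $s_t=\lambda\eta_t^2/(1+\eta_t^2)$ turn \eqref{eq:se} into the recursion of \cite[Theorem~3.2]{jdem}, and $g$ is their optimal aggregator up to scaling. For unbalanced classes, we also use $\pi$ in the first round and in the final prediction.

\subsection{Analysis of the Retraining Process}

Let $\cE(s)=1-\E\max_k\omega_k(\bxi_s)$ be the smallest error in guessing $Y$ from $\bxi_s$. This function is continuous and non-increasing. The following theorem (proved in Appendix~\ref{app:se}) describes each round.

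\begin{theorem}\label{thm:se}
Under Assumption~\ref{ass}, for every fixed $t\ge1$,
\[
(\bT^t)^\sT\M\pto s_t\I,\qquad(\bT^t)^\sT\bT^t\pto s_t\I,\qquad P_e(\bT^t)\pto\cE(s_t).
\]
\end{theorem}

\subsection{Optimality Among All Learning Rules}

Our main result (proved in Appendix~\ref{app:main}) compares these errors with the Bayes error.

\begin{theorem}\label{thm:main}
(i) Suppose that Assumption~\ref{ass} holds and $(K-4)\lambda\le2K$. Then $F$ has a unique fixed point $s_*$, the sequence $s_t$ increases to $s_*$, and
\begin{equation}\label{eq:opt}
\lim_{n\to\infty}P_n^*=\cE(s_*)=\lim_{t\to\infty}\cE(s_t).
\end{equation}
Under the Gaussian prior, a fresh sample $(\x,y)$ satisfies
\begin{equation}\label{eq:post}
\lim_{t\to\infty}\limsup_{n\to\infty}\E\big\|\prob(y=\cdot\mid\X,\hby,\x)-\omega\big((\bT^t)^\sT\x\big)\big\|=0.
\end{equation}
Moreover, for $t\ge1$,
\begin{equation}\label{eq:rate}
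\frac1{s_{t+1}}-\frac1{s_*}\le\frac{1-s_*/\lambda}{1-\kappa s_*}\Big(\frac1{s_t}-\frac1{s_*}\Big),
\end{equation}
so the convergence is geometric whenever $(K-4)\lambda<2K$.

\medskip\noindent(ii) Suppose that $(K-4)\lambda>2K$. There are $\alpha,\delta>0$ such that, under uniform flipping with any $p$ sufficiently close to $1-1/K$,
\[
\limsup_{n\to\infty}P_n^*\le\inf_{t\ge1}\cE(s_t)-\delta.
\]
\end{theorem}

Part (i) also identifies the minimax error over the set $\{\M:\|\M^\sT\M-\lambda\I\|\le d^{-1/4}\}$. Theorem~\ref{thm:se} applies to every deterministic sequence in this set, and the Gaussian prior gives the set probability tending to one. Hence the minimax error tends to $\cE(s_*)$.

\medskip\noindent\textbf{Discussion.} Retraining stops at the smallest fixed point of $F$, so the difficulty is to exclude larger ones. Concavity of $q$ would suffice, but it fails for $K\ge5$, and side information can destroy it even for $K=2$. The next theorem (proved in Appendix~\ref{app:ineq}) provides a substitute.

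\begin{theorem}\label{thm:ineq}
For every $K\ge2$, every joint law of $(Y,\hY)$ and every $s>0$, we have $q(s)>0$, $q'(s)\ge0$ and
\begin{equation}\label{eq:ineq}
s(1-\kappa s)\,q'(s)\le q(s).
\end{equation}
The inequality is strict if $K\ge5$. For $K\ge4$, the constant $\kappa$ cannot be decreased.
\end{theorem}

Finally, consider unlabeled data with uniform $\pi$ and the Gaussian prior. This is the model of \cite{lesieur} with centered class means, and its spectral threshold is $\lambda=K\sqrt\alpha$. We say that \emph{weak recovery} is possible if some, possibly randomized, estimator $\bO(\X)\in\reals^{d\times r}$ with orthonormal columns has $\limsup_n\E\|\bO^\sT\M\|>0$. The following corollary is proved in Appendix~\ref{app:cluster}.

\begin{corollary}\label{cor:cluster}
If $K\le4+2/\sqrt\alpha$, weak recovery is impossible for every $\lambda\le K\sqrt\alpha$. If $K>4+2/\sqrt\alpha$, it is possible for some $\lambda<K\sqrt\alpha$.
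\end{corollary}

\section{Conclusion}

We determined the values of $K$ and $\lambda$ for which retraining matches the best possible classifier at all sample ratios and noise levels. They include every $\lambda$ when $K\le4$.

Several questions remain. For $K\ge3$ we assumed symmetric classes and noise. Theorem~\ref{thm:ineq} allows any label distribution, but without symmetry the state evolution becomes matrix-valued. When $(K-4)\lambda>2K$, we exhibit a gap without describing all pairs $(\alpha,p)$ at which it occurs, and the rule that beats retraining is not known to be efficient. We also have not treated the generalized linear model of \cite{jdem}.

\begin{thebibliography}{99}\small
\bibitem{acgp} E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. \emph{COLT}, 2021.
\bibitem{banks} J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inf. Theory}, 2018.
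\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{das} R. Das et al. Retraining with predicted hard labels provably increases model accuracy. arXiv:2406.11206, 2024.
\bibitem{dam} Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Information and Inference}, 2017.
\bibitem{fu} D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
\bibitem{gb} C. Gerbelot and R. Berthier. Graph-based approximate message passing iterations. \emph{Information and Inference}, 2023. arXiv:2109.11905.
\bibitem{gp} Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. \emph{COLT}, 2023.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
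\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{jdem} A. Javanmard, R. Das, A. Epasto, and V. Mirrokni. Self-boost via optimal retraining: an analysis via approximate message passing. arXiv:2505.15195, 2025.
\bibitem{jm} A. Javanmard and A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Information and Inference}, 2013.
\bibitem{lecoiu} R. Lecoiu, D. Mukherjee, and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
\bibitem{lc} V. L\'eger and R. Couillet. Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. arXiv:2403.17767, 2024.
\bibitem{lm} M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.
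\bibitem{lesieur} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, and L. Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. \emph{Allerton}, 2016. arXiv:1610.02918.
\bibitem{miolane} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.
\bibitem{mss} E. Mossel, A. Sly, and Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. \emph{STOC}, 2023.
\bibitem{oai} OpenAI. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math, October 2026.
\bibitem{sly} A. Sly. Reconstruction for the Potts model. \emph{Annals of Probability}, 2011.
\bibitem{takanami} K. Takanami, T. Takahashi, and A. Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. Preprint, 2025.
\bibitem{yp} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
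\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:se}}\label{app:se}

We first record that, with $g$ evaluated at $(\bxi_{s_t},\hY)$,
\begin{equation}\label{eq:iso}
\E[\bv_Y\bv_Y^\sT]=\I/K,\qquad\E[\bv_Yg^\sT]=\E[gg^\sT]=q_t\I,\qquad\E[\partial_{\bu}g]=c_t\I.
\end{equation}
For $K=2$ these matrices are scalars. For $K\ge3$, $\pi$ is uniform, and the second moment of the posterior probability vector is permutation invariant. It is thus a combination of the identity and the all-ones matrix, which makes $\E[gg^\sT]$ a multiple of $\I$. The remaining identities hold because $g$ is the posterior mean of $\bv_Y$ and $\partial_{\bu}g$ is its posterior covariance.

We use the state evolution theorem for matrix-valued AMP \cite{jm,gb} in the following form. Let $\bA\in\reals^{n\times d}$ have i.i.d.\ $\normal(0,1/n)$ entries. Independently, let $\bm W\in\reals^{d\times r}$ have i.i.d.\ Gaussian rows distributed as $\bm w$, and let $\bm\zeta$ consist of $n$ i.i.d.\ copies of a finitely valued variable $\zeta$. For Lipschitz maps $h_t,\varphi_t$ into $\reals^r$ acting on rows, start from $\bm U^0=\bm0$, $\bm R^0=\bm0$ and set
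\begin{align*}
\bm G^t&=h_t(\bm U^t,\bm\zeta),&\bm B^{t+1}&=\bA^\sT\bm G^t-\bm R^t\,\E[\partial_{\bu}h_t]^\sT,\\
\bm R^{t+1}&=\varphi_{t+1}(\bm B^{t+1},\bm W),&\bm U^{t+1}&=\bA\bm R^{t+1}-\alpha\bm G^t\,\E[\partial_{\bm b}\varphi_{t+1}]^\sT.
\end{align*}
Inside expectations, $h_t$ is evaluated at $(\bu_t,\zeta)$ and $\varphi_t$ at $(\bm b_t,\bm w)$. Here $\bu_0=\bm0$, and $\bm b_{t+1}\sim\normal(\bm0,\E h_th_t^\sT)$ and $\bu_{t+1}\sim\normal(\bm0,\alpha\E\varphi_{t+1}\varphi_{t+1}^\sT)$ are independent of $(\bm w,\zeta)$. Then averages of pseudo-Lipschitz functions of order two over the rows of $(\bm U^t,\bm\zeta)$ and $(\bm B^t,\bm W)$ converge in probability to their expectations at $(\bu_t,\zeta)$ and $(\bm b_t,\bm w)$. (Our maps have Lipschitz Jacobians, so empirical and expected Jacobians give asymptotically equal iterates.)

The iteration \eqref{eq:amp1}--\eqref{eq:amp2} is equivariant under rotations of $\reals^d$. We may therefore replace $\M$ by $\bm W(\bm W^\sT\bm W)^{-1/2}(\M^\sT\M)^{1/2}$, with an independent $\bm W$ whose entries are i.i.d.\ $\normal(0,\lambda)$. Then $\|\M-\bm W/\sqrt d\|\pto0$. Write $\X=\V\M^\sT+\sqrt n\bA$, where $\V$ has rows $\bv_{y_i}$, and choose
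\[
\zeta=(y,\hy),\qquad h_t(\bu,\zeta)=g(s_t\bv_y+\bu,\hy),\qquad\varphi_{t+1}(\bm b,\bm w)=\beta_t\big(\bm b+q_t\bm w/\sqrt\alpha\big).
\]
We have $\beta_t^2(\alpha q_t+\lambda q_t^2)=\lambda\beta_tq_t=s_{t+1}$. By \eqref{eq:iso} and induction, $\bu_t\sim\normal(\bm0,s_t\I)$ and $\bm b_{t+1}\sim\normal(\bm0,q_t\I)$. Put $\widetilde\bT^t=\bm R^t/\sqrt n$ and $\widetilde\bY^t=s_t\V+\bm U^t$. The cited theorem gives
\[
(\widetilde\bT^t)^\sT\M\pto s_t\I,\qquad(\widetilde\bT^t)^\sT\widetilde\bT^t\pto s_t\I,\qquad\V^\sT\bm G^t/n\pto q_t\I.
\]
Substituting these limits shows that $(\widetilde\bT^t,\widetilde\bY^t)$ satisfies \eqref{eq:amp1} up to an error of norm $o_p(1)$, and \eqref{eq:amp2} up to an error of norm $o_p(\sqrt n)$. Since $g$ is Lipschitz and $\|\X\|=O_p(\sqrt n)$, induction gives $\|\bT^t-\widetilde\bT^t\|\pto0$ and $\|\bY^t-\widetilde\bY^t\|/\sqrt n\pto0$. This proves the first two limits.

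Given $\M$, $\bT^t$ and the class $y$ of a fresh sample, $(\bT^t)^\sT\x$ is Gaussian with mean $(\bT^t)^\sT\M\bv_y$ and covariance $(\bT^t)^\sT\bT^t$. Since $q(0)>0$, we have $s_t>0$, so ties have probability zero in the limit. The third limit follows. Note that we did not use positivity of the entries of $\rho$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Theorem~\ref{thm:ineq}, whose proof is independent of this appendix. Throughout, $\M$ has the Gaussian prior.

\subsection{The Fixed Point}\label{app:fp}

Let $D(s)=q(s)-s(1-\kappa s)q'(s)$ and $\psi(s)=(1/s-1/\lambda)q(s)$. The map $F$ takes values in $(0,\lambda)$, and $F(s)=s$ is equivalent to $\psi(s)=\alpha r/\lambda^2$. If $\kappa\lambda\le1$, then
\begin{equation}\label{eq:psi}
\psi'(s)=-\frac{D(s)}{s^2}-\Big(\frac1\lambda-\kappa\Big)q'(s)<0.
\end{equation}
Indeed, $D>0$ if $K\ge5$. If $K\le4$, then $\kappa=0$, and the nonnegative quantities $D=q-sq'$ and $q'$ cannot both vanish. Since $\psi(0+)=\infty$ and $\psi(\lambda)=0$, there is exactly one fixed point $s_*$. As $F$ is continuous and non-decreasing, $s_t\uparrow s_*$.

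The function $(1/s-\kappa)q(s)$ has derivative $-D(s)/s^2\le0$. Therefore
\[
\frac1{s_{t+1}}-\frac1\lambda=\Big(\frac1{s_*}-\frac1\lambda\Big)\frac{q(s_*)}{q(s_t)}\le\Big(\frac1{s_*}-\frac1\lambda\Big)\frac{1/s_t-\kappa}{1/s_*-\kappa}.
\]
Subtracting $1/s_*-1/\lambda$ gives \eqref{eq:rate}.

\subsection{The Bayes Error}

We use retraining to bound $I(\M,\y;\X\mid\hby)$ and $H(\y\mid\X,\hby)$ from above. The sum of these quantities can be computed exactly. It will match the sum of the bounds, which forces both to be tight.

Consider the model with $\ell\in(0,\lambda]$ in place of $\lambda$, in which each true label is also revealed independently with probability $\varepsilon\in[0,1]$. Its overlap is $q_\varepsilon=(1-\varepsilon)q+\varepsilon r/K$. Theorem~\ref{thm:se} and Section~\ref{app:fp} apply to it. By \eqref{eq:psi} and the implicit function theorem, its fixed point $s(\ell,\varepsilon)$ is continuously differentiable.

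Let $\iota(s)=I(Y;\bxi_s\mid\hY)$. The I-MMSE identity \cite{gsv} states that, for standard Gaussian noise $Z$, the derivative of $I(S;\sqrt sS+Z)$ in $s$ is $\frac12\mmse(S\mid\sqrt sS+Z)$. It gives $\iota'=(r/K-q)/2$. For $0\le s<\ell$, define
\[
\Psi(s,\ell,\varepsilon)=(1-\varepsilon)\iota(s)+\frac{r(\ell-s)}{2K}-\frac{\alpha r}2\Big[\frac s\ell+\log\Big(1-\frac s\ell\Big)\Big].
\]
Then
\begin{equation}\label{eq:dPsi}
2\,\partial_s\Psi=\frac{\alpha rs}{\ell(\ell-s)}-q_\varepsilon(s),
\end{equation}
which vanishes exactly at the fixed point. Let $\Psi_*(\ell,\varepsilon)=\Psi(s(\ell,\varepsilon),\ell,\varepsilon)$. Differentiating and using the fixed point equation gives
\begin{equation}\label{eq:env}
\partial_\ell\Psi_*(\ell,0)=\frac r{2K}-\frac{s(\ell,0)\,q(s(\ell,0))}{2\ell},\qquad\partial_\varepsilon\Psi_*(\lambda,\varepsilon)=-\iota(s(\lambda,\varepsilon)).
\end{equation}
Since $s(\ell,0)=O(\ell^2)$ and $s(\lambda,1)=\lambda^2/(\alpha K+\lambda)$, the boundary values are
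\begin{equation}\label{eq:bdry}
\Psi_*(0+,0)=0,\qquad\Psi_*(\lambda,1)=\frac{\alpha r}2\log\Big(1+\frac\lambda{\alpha K}\Big).
\end{equation}

In each of these models, let $\bT$ be the result of $t$ rounds of retraining on samples $2,\dots,n$, replaced by zero if $\|\bT\|^2>2\lambda$. By Theorem~\ref{thm:se}, the replacement has vanishing probability, and $(y_1,\hy_1,\bT^\sT\x_1)$ converges in law to $(Y,\hY,\bxi_{s_t})$. Here $s_t$ is the state evolution of the model in question. Both $\bT^\sT\x_1$ and $\bT^\sT\M$ are bounded in $L^2$, which justifies the limits of expectations below.

\medskip\noindent\textbf{Varying the separation.} Take $\varepsilon=0$ and estimate $\M\bv_{y_1}$ by $\bT g(\bT^\sT\x_1,\hy_1)$. By Theorem~\ref{thm:se}, the mean squared error tends to
\[
\ell r/K-2s_t\E\langle\bv_Y,g\rangle+s_t\E\|g\|^2=\ell r/K-s_tq(s_t).
\]
By the I-MMSE identity and exchangeability of the samples, the derivative of $\frac1nI(\M,\y;\X\mid\hby)$ in $\ell$ is $\frac1{2\ell}\mmse(\M\bv_{y_1}\mid\X,\hby)\le r/(2K)$. Letting $t\to\infty$ in the last display, its upper limit in $n$ is at most $\partial_\ell\Psi_*(\ell,0)$. Fatou's lemma now gives, at $\ell=\lambda$,
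\begin{equation}\label{eq:Iup}
\limsup_n\tfrac1nI(\M,\y;\X\mid\hby)\le\Psi_*(\lambda,0).
\end{equation}

\noindent\textbf{Revealing the labels.} Take $\ell=\lambda$. Let $h_n(\varepsilon)$ be the entropy of $y_1$ given $\X$, $\hby$ and the labels revealed among samples $2,\dots,n$. The entropy of $\y$ given all observations is affine in the probability of revealing any one label. By the chain rule, its slope is $-h_n(\varepsilon)$. This entropy vanishes at $\varepsilon=1$, so
\begin{equation}\label{eq:area}
\tfrac1nH(\y\mid\X,\hby)=\int_0^1h_n(\varepsilon)\,\de\varepsilon.
\end{equation}
Predict $y_1$ by the probabilities $\widehat P_k\propto\rho_k(\hy_1)e^{\langle\bv_k,\bT^\sT\x_1\rangle}$. The loss $-\log\widehat P_{y_1}$ is at most $-\log\rho_{y_1}(\hy_1)+2\|\bT^\sT\x_1\|$, so its mean tends to $H(Y\mid\hY)-\iota(s_t)$. This mean is at least $h_n(\varepsilon)$. Letting $t\to\infty$,
\begin{equation}\label{eq:hup}
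\limsup_nh_n(\varepsilon)\le h(\varepsilon):=H(Y\mid\hY)-\iota(s(\lambda,\varepsilon)).
\end{equation}

\noindent\textbf{Matching the bounds.} The chain rule gives
\[
H(\y\mid\X,\hby)+I(\M,\y;\X\mid\hby)=nH(Y\mid\hY)+I(\M;\X\mid\y).
\]
Given $\y$, the channel from $\M$ to $\X$ is linear and Gaussian. Hence
\[
\tfrac1nI(\M;\X\mid\y)=\tfrac d{2n}\E\log\det\big(\I+\tfrac\lambda d\V^\sT\V\big)\to\Psi_*(\lambda,1),
\]
by $\V^\sT\V/n\pto\I/K$ and \eqref{eq:bdry}. Using \eqref{eq:Iup}, \eqref{eq:area} and then \eqref{eq:env}, we obtain
\[
\liminf_n\int_0^1h_n\ge H(Y\mid\hY)+\Psi_*(\lambda,1)-\Psi_*(\lambda,0)=\int_0^1h.
\]
Since $0\le h_n\le\log K$, \eqref{eq:hup} and Fatou's lemma on $[\varepsilon,1]$ imply $\liminf_n\int_0^\varepsilon h_n\ge\int_0^\varepsilon h$. Now $h_n$ is largest at $0$, and $h$ is continuous. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\liminf_nh_n(0)\ge h(0)$.

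Return to the original model. The mean loss of $\widehat P$ minus $h_n(0)$ is an expected Kullback--Leibler divergence, so
\[
\limsup_n\E\,\mathrm{KL}\big(\prob(y_1=\cdot\mid\X,\hby)\,\big\|\,\widehat P\big)\le\iota(s_*)-\iota(s_t).
\]
It remains to remove $\hy_1$. Let $\omega^*=\prob(y_1=\cdot\mid\X,\hy_2,\dots,\hy_n)$. By Assumption~\ref{ass}, some label value $a$ has $\prob(\hy=a\mid y=k)\ge c>0$ for all $k$. Given $(\X,\hy_2,\dots,\hy_n)$, the event $\hy_1=a$ has probability at least $c$. On this event, the two distributions in the last display arise from $\omega^*$ and $\omega(\bT^\sT\x_1)$ by multiplying by $\prob(\hy=a\mid y=\cdot)$ and normalizing. That map has a Lipschitz inverse. Pinsker's inequality thus gives
\[
\limsup_n\E\|\omega^*-\omega(\bT^\sT\x_1)\|\le C\sqrt{\iota(s_*)-\iota(s_t)},
\]
with $C$ independent of $t$. Treating sample $1$ as the fresh sample and replacing $n$ by $n+1$ proves \eqref{eq:post}. The Bayes error equals $1-\E\max_k\omega_k^*$, so \eqref{eq:opt} follows. This proves part (i).

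\subsection{Suboptimality Beyond the Boundary}

Here $\pi$ is uniform. We first show that the features alone are informative slightly below the spectral threshold. We then show that arbitrarily weak labels turn this information into accuracy.

\begin{lemma}\label{lem:weak}
Let $\kappa\lambda_0>1$ and $\alpha_0=\lambda_0^2/K^2$. For all $(\alpha,\lambda)$ in a neighborhood of $(\alpha_0,\lambda_0)$, some randomized estimator $\bO(\X)$ with orthonormal columns has $\liminf_n\E\|\bO^\sT\M\|>0$.
\end{lemma}

\begin{proof}
In this proof $q$, $\iota$, $F$ and $\Psi(s)=\Psi(s,\lambda,0)$ refer to the model without labels. At $(\alpha_0,\lambda_0)$, \eqref{eq:dPsi} and the expansion \eqref{eq:taylor} below give
\[
2\Psi'(s)=\frac r{K^2}\Big(\frac1{\lambda_0}-\kappa\Big)s^2+o(s^2).
\]
So $\Psi(s)<\Psi(0)=r\lambda/(2K)$ for some $s$, and this persists for nearby $(\alpha,\lambda)$. Since $\Psi(s)\to\infty$ as $s\uparrow\lambda$, the minimum of $\Psi$ is attained at an interior point $\bar s$, which is a fixed point of $F$.

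In our normalization, \cite[Theorem~2]{miolane} states that $\frac1nI(\M,\y;\X)$ converges to the infimum of
\[
I(Y;\bxi_{\bm S})+\frac\alpha2\log\det\Big(\I+\frac\lambda\alpha\bm Q\Big)+\frac12\tr\big[(\lambda\I-\bm S)(\I/K-\bm Q)\big],\qquad\bxi_{\bm S}=\bm S\bv_Y+\normal(\bm0,\bm S),
\]
over positive semidefinite pairs with $\bm Q=\mathrm{Cov}(\E[\bv_Y\mid\bxi_{\bm S}])$ and $\bm S=\lambda^2\bm Q(\alpha\I+\lambda\bm Q)^{-1}$. The pair $\bm S=\bar s\I$, $\bm Q=q(\bar s)\I/r$ is admissible and has value $\Psi(\bar s)$.

The mutual information is concave in $\lambda$ and vanishes at $0$. The I-MMSE identity therefore gives $\mmse(\M\bv_{y_1}\mid\X)\le\frac2nI(\M,\y;\X)$, so
\[
\liminf_n\E\big\|\E[\M\bv_{y_1}\mid\X]\big\|^2\ge2\Psi(0)-2\Psi(\bar s)>0.
\]
Draw $(\M',\y')$ from the posterior given $\X$, and let $\bO$ be an orthonormal basis of the column space of $\M'$. The expectation above equals
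\[
\E\langle\M'\bv_{y_1'},\M\bv_{y_1}\rangle\le\E\big[\|\M'\|\,\|\bO^\sT\M\|\big]=\sqrt\lambda\,\E\|\bO^\sT\M\|+o(1),
\]
because $\M'$ has the law of $\M$ and $\|\M\|\to\sqrt\lambda$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:align}
Suppose that $\E\|\bO(\X)^\sT\M\|\ge\delta_0>0$ along a subsequence, and that $n'\to\infty$ further samples with uniformly flipped labels are available. There is $\delta_1>0$, depending only on $(\delta_0,K,\lambda)$, such that for every fixed $p<1-1/K$ some classifier has error at most $1-1/K-\delta_1+o(1)$ along the subsequence.
\end{lemma}

\begin{proof}
Let $\bA=\bO^\sT\M$. Given $(\M,\bO)$, new samples satisfy $\bO^\sT\x=\bA\bv_y+\normal(\bm0,\I_r)$. Also $\E[\bv_{\hy}\mid y]=(1-pK/r)\bv_y$. So the average $\widehat\bA$ of $K(1-pK/r)^{-1}\bO^\sT\x\,\bv_{\hy}^\sT$ over the further samples satisfies $\widehat\bA-\bA\pto\bm0$.

Classify a fresh sample by drawing from the posterior of $y$ given $\bO^\sT\x$, computed with $\widehat\bA$ in place of $\bA$. The success probability is a continuous function of $(\bA,\widehat\bA)$. At $\widehat\bA=\bA$ it is the expected sum of the squared posterior probabilities, which is at least $1/K$, with equality only if $\bA=\bm0$. Since $\|\bA\|\le\|\M\|\to\sqrt\lambda$ in $L^2$, the matrix $\bA$ lies in the compact set $\{\delta_0/2\le\|\bA\|\le2\sqrt\lambda\}$ with probability at least $\delta_0/(4\sqrt\lambda)-o(1)$. On this set the excess over $1/K$ is bounded below, which proves the claim.
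\end{proof}

To prove part (ii), let $\kappa\lambda>1$ and choose $\alpha>\lambda^2/K^2$ so that Lemma~\ref{lem:weak} applies. Reserve $n'=\lfloor\sqrt n\rfloor$ samples and compute $\bO$ from the others. Lemma~\ref{lem:align} gives $\limsup_nP_n^*\le1-1/K-\delta_1$ for all $p<1-1/K$.

Without labels, $F(0)=0$ and $F'(0)=\lambda^2/(\alpha K^2)<1$. Choose $\tilde s>0$ so small that $F(\tilde s)<\tilde s$ and $\cE(\tilde s)\ge1-1/K-\delta_1/2$. By continuity in $p$, we still have $F(\tilde s)<\tilde s$ when $p$ is close to $1-1/K$. Monotonicity of $F$ then gives $s_t\le\tilde s$ for all $t$. Part (ii) follows with $\delta=\delta_1/2$. \qed

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

We write $q$, $q'$ and $q''$ as expectations of polynomials in the posterior probabilities, and compare the polynomials pointwise. Together with lower bounds on $q$, this will show that $D(s)=q(s)-s(1-\kappa s)q'(s)$ cannot become negative.

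\subsection{Derivatives of the Overlap}

For a probability vector $w\in\reals^K$, put $S_j=\sum_kw_k^j$, $\sigma=S_2$, and
\begin{gather*}
f=\sigma-1/K,\qquad m=1-\sigma,\qquad T=\sigma-2S_3+\sigma^2,\\
N=\sigma-8S_3+3\sigma^2+16S_4-18\sigma S_3+6\sigma^3.
\end{gather*}
The matrix $\mathrm{diag}(w)-ww^\sT$ has trace $m$, and its square has trace $T$. Hence $T\ge m^2/K$.

Let $w(s)$ be the posterior of $Y$ given $\hY$ and $(\bxi_u)_{u\le s}$. It depends on the path only through $\bxi_s$. The filtering equation is $\de w_k=w_k\langle\bv_k-\sum_jw_j\bv_j,\de\widetilde{\bm B}\rangle$, where $\widetilde{\bm B}$ is the innovation Brownian motion. Thus $w(s)$ has generator
\[
L=\frac12\sum_{j,k}w_jw_k\big(\mathbf 1\{j=k\}-w_j-w_k+\sigma\big)\partial_j\partial_k.
\]
We compute
\[
L\sigma=T,\qquad LS_3=3S_3-6S_4+3\sigma S_3,\qquad L(\sigma^2)=2\sigma T+4(S_4-2\sigma S_3+\sigma^3),
\]
and so $LT=N$. Evaluating at $w(s)$, we obtain
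\begin{equation}\label{eq:ders}
q=\E f,\qquad q'=\E T\ge0,\qquad q''=\E N,\qquad\bar m:=\E m=\frac rK-q=\mmse(\bv_Y\mid\bxi_s,\hY).
\end{equation}
These are vector versions of the derivative formulas in \cite{gwsv}. At the uniform vector, $T=r/K^2$ and $N=r(K-4)/K^3$. So for $K\ge4$, uniform $Y$ and no labels,
\begin{equation}\label{eq:taylor}
q(s)=\frac r{K^2}(s+\kappa s^2)+o(s^2).
\end{equation}

\subsection{Polynomial Inequalities}

\begin{lemma}\label{lem:poly}
Every probability vector $w\in\reals^K$ satisfies the following.
\begin{itemize}
\item[(a)] If $K\le4$, then $N\le2(m/3-T)$.
\item[(b)] If $K=4$, then $N\le\frac1{12}+\frac5{36}m-T$.
\item[(c)] If $K\ge5$, then $N\le(1-8/K)T+\kappa f+4m/K^2$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part, let $G$ be the right side minus the left side. Let $e=e_2,e_3,e_4$ be the elementary symmetric polynomials of $w$. Newton's identities give
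\begin{equation}\label{eq:elem}
m=2e,\qquad T=4e^2-6e_3,\qquad N=8e^2-48e^3+(108e-14)e_3-64e_4.
\end{equation}
If $K\le4$, pad $w$ with zeros to length four. Then $e\le3/8$, Newton's inequality gives $e_3\le4e^2/9$, and
\[
e^2-3e_3+12e_4=\tfrac12\sum(w_i-w_j)^2(w_k-w_l)^2\ge0,
\]
where the sum runs over the three pairings of the four indices. Since $e_3,e_4\ge0$, it follows that
\begin{equation}\label{eq:J}
-Je_3+64e_4\ge-J_+e^2/3\qquad\text{for all }J\le16.
\end{equation}

\noindent\textbf{Part (a).} Here $G=\frac43e(1-6e)^2-Je_3+64e_4$ with $J=108e-26<16$. If $J\le0$, then $G\ge0$. Otherwise \eqref{eq:J} gives $G\ge\frac23e(18e^2-11e+2)\ge0$, as the quadratic has negative discriminant.

\medskip\noindent\textbf{Part (b).} Here $G=48e^3-12e^2+\frac5{18}e+\frac1{12}-Je_3+64e_4$ with $J=108e-20$. If $e\le5/27$, then $J\le0$ and
\[
G\ge48\big(e-\tfrac3{20}\big)^2\big(e+\tfrac1{20}\big)+\tfrac{11}{375}-\tfrac{37}{450}e>0.
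\]
If $5/27\le e\le1/3$, then $0\le J\le16$, and \eqref{eq:J} gives
\[
G\ge12e^3-\tfrac{16}3e^2+\tfrac5{18}e+\tfrac1{12}=12\big(e-\tfrac4{15}\big)^2\big(e+\tfrac4{45}\big)+\tfrac{101}{13500}-\tfrac1{150}e>0.
\]
If $1/3\le e\le3/8$, then $-Je_3+64e_4\ge-\frac{16}3e^2-\frac49(J-16)e^2$, so
\[
G\ge\tfrac1{12}+\tfrac5{18}e-\tfrac43e^2=\big(\tfrac38-e\big)\big(\tfrac43e+\tfrac29\big)\ge0.
\]

\noindent\textbf{Part (c) for $\sigma\le2/5$.} Write $x=1/K\le1/5$, so that $\kappa=\frac12-2x$. Let $R$ take the value $w_k-\sigma$ with probability $w_k$. It has mean zero; denote its second and third moments by $\mu_2$ and $\mu_3$. Then
\[
T=\sigma m-2\mu_2,\qquad N=\sigma m(1-4\sigma)+(30\sigma-8)\mu_2+16\mu_3,
\]
and hence
\[
G=4mf^2+\kappa f-(30\sigma-6-16x)\mu_2-16\mu_3.
\]
By Cauchy--Schwarz, $w_k-x\le\sqrt{(1-x)f}$. Therefore $R\le\sqrt{(1-x)f}-f\le b:=(1-x)/4$. Expanding $\E[(b-R)(R+\mu_2/b)^2]\ge0$ gives $\mu_3\le b\mu_2-\mu_2^2/b$. Also $30\sigma-6-16x+16b=30f+10x-2\le30f$. Thus
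\[
(30\sigma-6-16x)\mu_2+16\mu_3\le30f\mu_2-\frac{16\mu_2^2}b\le\frac{225}{64}(1-x)f^2\le\frac{18}5(1-x)f^2.
\]
Using $m\ge3/5$ and $0\le f\le2/5-x$, we get
\[
G\ge f\Big[\tfrac12-2x-\tfrac65(1-3x)\big(\tfrac25-x\big)\Big].
\]
The bracket is concave in $x$, and equals $1/50$ at $x=0$ and $1/250$ at $x=1/5$. So $G\ge0$.

\medskip\noindent\textbf{Part (c) for $\sigma\ge2/5$.} Keeping $w$ fixed, regard
\[
G_x=(1-8x)T+\big(\tfrac12-2x\big)(\sigma-x)+4x^2m-N
\]
as a polynomial in $x$. Then
\[
G_x-G_{1/5}=\big(\tfrac15-x\big)\Big[8T+\tfrac12+2\sigma-(6-4\sigma)\big(x+\tfrac15\big)\Big].
\]
At $x=1/K$ we may bound $T$ below by $xm^2$. The resulting bracket is affine in $x$. It equals $2.8\sigma-0.7>0$ at $x=0$, and $1.6\sigma^2+0.4\sigma-0.3>0$ at $x=1/5$. Hence $G\ge G_{1/5}$. By \eqref{eq:elem}, with exact decimals,
\[
G_{1/5}=48e^3-10.4e^2+0.12e+0.08-Je_3+64e_4,\qquad J=108e-17.6=36.4-54\sigma.
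\]
We will use the bound $Ae^3-Be^2\ge-4B^3/(27A^2)$, valid for $A,B>0$ and $e\ge0$. If $J\le0$, it gives $G_{1/5}\ge-0.073+0.08>0$.

Now let $J>0$, so that $e>0.16$. Put $z=\max_kw_k$ and $a=1-z$, and note that $2/5\le\sigma\le z\le\sqrt\sigma<1$. We claim that
\begin{equation}\label{eq:claim}
e_3\le\frac{e^2}3+\frac{e_4}{za}\qquad\text{and}\qquad J\le64za.
\end{equation}
For the first claim, delete one largest coordinate, and let $\nu a^2$ and $a_3$ be the second and third elementary symmetric polynomials of the rest. Then
\[
e=za(1-\nu)+\nu a,\qquad e_3=z\nu a^2+a_3,\qquad e_4\ge za_3.
\]
For the remaining coordinates, the inequality $(\sum w_k)(\sum w_k^3)\ge(\sum w_k^2)^2$ reads $a_3\ge a^3\nu(4\nu-1)/3$. Therefore
\[
e_3-\frac{e_4}{za}\le z\nu a^2-\frac zaa_3\le\frac43za^2\nu(1-\nu)\le\frac{e^2}3,
\]
where the last step is the AM--GM inequality for the two terms of $e$.

For the second claim, let $z_0=\sqrt{2/5}$, so that $64z_0>40.4$. If $z\ge z_0$, then $\sigma\ge z^2$ gives $64za-J\ge64z-10z^2-36.4\ge64z_0-40.4>0$. If $2/5\le z\le z_0$, then $64za\ge64z_0(1-z_0)>14.8\ge J$. This proves \eqref{eq:claim}.

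By \eqref{eq:claim}, $-Je_3+64e_4\ge-Je^2/3$. Hence
\[
G_{1/5}\ge12e^3-\tfrac{68}{15}e^2+0.12e+0.08\ge-0.096+0.0192+0.08>0.\qedhere
\]
\end{proof}

\subsection{Lower Bounds on the Overlap}

\begin{lemma}\label{lem:low}
For every law of $(Y,\hY)$ and every $s>0$, we have $q>0$ and $q/s\ge\bar m/K$. If $K=4$, then also
\[
\frac qs\ge\frac1{12}+\frac5{36}\bar m\quad\text{for }s\le\frac94,\qquad\qquad\frac qs\ge\frac{\bar m}3\quad\text{for }s\ge\frac94.
\]
\end{lemma}

\begin{proof}
The estimator $\bxi_s/(K+s)$ of $\bv_Y$ has mean squared error $r/(K+s)$ for every value of $Y$. So $\bar m\le r/(K+s)$, which gives the first two claims.

For $K=4$, choose coordinates in which $\bv_Y=\frac12(\chi_1,\chi_2,\chi_3)$, with signs satisfying $\chi_1\chi_2\chi_3=1$. Put $\tau=s/4$ and $(u_1,u_2,u_3)=\bxi_s/\sqrt s$. Given $Y$, we have $\chi_ju_j=\sqrt\tau+Z_j$ with independent standard Gaussians $Z_j$. Consider the statistics
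\[
\phi_1=u_1,\qquad\phi_2=u_2u_3,\qquad\phi_3=3(1+\tau)u_1-u_1^3.
\]
We have $\chi_1\phi_2=(\sqrt\tau+Z_2)(\sqrt\tau+Z_3)$ and $\chi_1\phi_3=2\tau^{3/2}-3\sqrt\tau(Z_1^2-1)-(Z_1^3-3Z_1)$. So the variables $\chi_1\phi_j$ are uncorrelated. Their means $a_j$ are $\sqrt\tau$, $\tau$, $2\tau^{3/2}$, and their variances $d_j$ are $1$, $1+2\tau$, $6+18\tau$. Set
\[
\Omega=\sum_j\frac{a_j^2}{d_j}=\tau\big(1+\tau b(\tau)\big),\qquad b(\tau)=\frac1{1+2\tau}+\frac{2\tau}{3+9\tau}.
\]
The estimator $(1+\Omega)^{-1}\sum_ja_j\phi_j/d_j$ of $\chi_1$ has mean squared error $1/(1+\Omega)$. Treating $\chi_2$ and $\chi_3$ in the same way gives $\bar m\le3/(4(1+\Omega))$, that is, $q\ge\Omega\bar m$.

The function $b(\tau)$ decreases, $\tau b(\tau)$ increases, and $b(9/16)=\frac8{17}+\frac6{43}>\frac{16}{27}$. For $\tau\ge9/16$ we get $\Omega\ge4\tau/3$, so $q/s\ge\bar m/3$. For $\tau\le9/16$ we get
\[
\Omega\ge\tau\Big(1+\frac{16\tau}{27}\Big)\ge\frac\tau{1-4\tau/9}.
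\]
Hence $q/s\ge\bar m/4+q/9=\frac1{12}+\frac5{36}\bar m$.
\end{proof}

\subsection{Completing the Proof}

We have $D(0)=q(0)\ge0$ and
\[
D'(s)=s\big[2\kappa q'-(1-\kappa s)q''\big].
\]

\noindent\textbf{The case $K\le4$.} Here $\kappa=0$. Take expectations in Lemma~\ref{lem:poly}, using part (b) if $K=4$ and $s\le9/4$, and part (a) otherwise. By \eqref{eq:ders} and Lemma~\ref{lem:low}, $q''\le c\,(q/s-q')$ with $c=1$ or $c=2$, respectively. Thus $D'\ge-cD$, and $D'>0$ wherever $D<0$. If $D(s')<0$ for some $s'$, the minimum of $D$ on $[0,s']$ is negative and is attained in $(0,s']$. At that point $D'\le0$, a contradiction.

\medskip\noindent\textbf{The case $K\ge5$.} For $s\ge1/\kappa$ we have $D\ge q>0$. Suppose that $0<s<1/\kappa$ and $D(s)\le0$. Put $\theta=1-\kappa s\in(0,1)$ and $x=1/K$. Then $0<q\le s\theta q'$. Lemma~\ref{lem:poly}(c), Lemma~\ref{lem:low} and $2\kappa=1-4x$ give
\begin{align*}
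q''&\le(1-8x)q'+\kappa q+4xq/s\le\big[1-8x+\theta(1-\theta)+4x\theta\big]q'\\
&=\big[2\kappa+(1-\theta)(\theta-4x)\big]q'\le2\kappa(2-\theta)q'.
\end{align*}
Therefore $D'(s)\ge2\kappa s(1-\theta)^2q'>0$. If $D(s')\le0$ for some $s'\in(0,1/\kappa)$, the minimum of $D$ on $[0,s']$ is attained at a point of $(0,s']$. At that point $D\le0$ and $D'\le0$, a contradiction. So $D(s)>0$ for all $s>0$.

\medskip\noindent\textbf{Sharpness.} For $K\ge4$ and $\kappa'<\kappa$, \eqref{eq:taylor} gives $q-s(1-\kappa's)q'=\frac r{K^2}(\kappa'-\kappa)s^2+o(s^2)$. This is negative for small $s$. \qed

\section{Proof of Corollary~\ref{cor:cluster}}\label{app:cluster}

The condition $K>4+2/\sqrt\alpha$ is equivalent to $\kappa K\sqrt\alpha>1$. In that case, Lemma~\ref{lem:weak} with $\lambda_0=K\sqrt\alpha$ gives weak recovery for $\lambda$ slightly below $\lambda_0$.

Otherwise, let $\lambda\le K\sqrt\alpha$, so that $\kappa\lambda\le1$. In the model without labels, $\psi$ is strictly decreasing by \eqref{eq:psi}, and $\psi(0+)=q'(0)=r/K^2\le\alpha r/\lambda^2$. Hence $\psi(s)<\alpha r/\lambda^2$ for every fixed $s\in(0,\lambda)$. By continuity, the same holds under uniform flipping when $p$ is close to $1-1/K$, and then $s_*<s$. By Theorem~\ref{thm:main}(i), the limiting Bayes error therefore tends to $1-1/K$ as $p\uparrow1-1/K$.

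If weak recovery were possible, Lemma~\ref{lem:align} with $n'=\lfloor\sqrt n\rfloor$ further samples, which do not change $\alpha$, would bound this limiting error by $1-1/K-\delta_1$ for every $p<1-1/K$. This is a contradiction. \qed

\end{document}
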